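\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fl}{\underline{f}}
\newcommand{\fu}{\overline{f}}

\title[Uniform Bounds for Counterfactual Quantiles]
{A Short Proof of the Uniform Bounds for High-Dimensional
Counterfactual Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a panel with one treated unit and many controls, Masini (2023) bounds the
error of $\ell_1$-penalized quantile regression uniformly over the quantile
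levels, allowing $\beta$-mixing data and polynomial or exponential tails. We
give a short proof of this theorem. An increment of the check loss is
unchanged when the residual is clipped, and the clipped residual is monotone in
the quantile level. Uniformity therefore reduces to the maximum of a random
walk. No net, chaining or coupling is needed, and the Lipschitz assumption on
the coefficients can be dropped. The printed theorem omits two provisos that
its original proof invokes, and we show that it is false without them. We prove
it under weaker provisos and with sharper bounds.
\end{abstract}

\maketitle

\section{Introduction}

Counterfactual analysis asks what a treated unit would have done without the
treatment. When many untreated units are observed over time, \citet{Masini}
answers with a whole distribution. He fits an $\ell_1$-penalized quantile
regression of the treated unit on its peers before the intervention and
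evaluates it afterwards. His main result, Theorem~1, bounds the coefficient
error, the error of the conditional quantile function, and the coverage error,
all uniformly in the quantile level $\tau$. This paper gives a simpler proof.

The difficulty is the uniformity. At a single $\tau$, the loss increment is a
Lipschitz function of a linear form, so the contraction principle controls it
\citep{vdG}. When $\tau$ varies, that Lipschitz function varies too, and the
principle does not apply as it stands. We clip the residual and move it into
the argument of the \emph{fixed} function $x\mapsto x_+$. Contraction then
leaves a linear form and a sum over nested sets, each bounded in one line.

The rest of the argument also shrinks. A first moment replaces exponential
moments and the truncation of the sample. Mixing enters directly through its
definition, in place of Berbee's coupling. The oracle bound is one
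contradiction, with no cases and no second pass. The coverage bound follows by
conditioning on the regressors. We quote only two textbook inequalities for
sums of random signs.

The closest earlier argument is that of \citet{BC} for independent data. It
bounds the score, places the estimator in a cone, and then combines exponential
contraction inequalities with chaining over $\tau$. It needs a Lipschitz
coefficient path, and its rate involves the logarithm of the sample size.
\citet{ZPH} also use chaining and a Lipschitz path, and \citet{JHS} still rely
on the conditions of \citet{BC} for this estimator. \citet{BCMW} allow
$\beta$-mixing at a fixed $\tau$.

We borrow several ideas. Localization by convexity comes from \citet{vdG} and
\citet[Ch.~6]{BvdG}, and the integral form of the loss from \citet{Knight}. For
the comparison with a product law and for interlaced subsamples, see \citet{Yu}
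and \citet{KM}. The nestedness of the events $\{Y\le Q(\tau|X)\}$ is familiar
from the pivotal form of the score in \citet{BC}. We have not found elsewhere
the clipping step, which makes this nestedness control the entire loss
increment.

Section~\ref{S:setup} recalls the model, and Section~\ref{S:results} states the
results. Section~\ref{S:examples} shows by example where the printed theorem
must be qualified, and Section~\ref{S:conclusion} closes the paper. The proofs
are in the Supplemental Material.

\section{Set-up, Estimator and Main Assumptions}\label{S:setup}

\subsection{Set-up}

Let $Z_t=(Z_{1t},\dots,Z_{nt})'$, $1\le t\le T$, be the outcomes of $n\ge2$
units in the absence of intervention. The first unit is treated after period
$T_0\ge2$, which we regard as fixed. Put $Y_t:=Z_{1t}$ and
$X_t:=(1,Z_{2t},\dots,Z_{nt})'$. Write $F(\cdot|x)$ and $Q(\cdot|x)$ for the
distribution and quantile functions of $Y_t$ given $X_t=x$.

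Assumptions keep their labels from \citet{Masini}. His A.1 gives the estimates
their causal meaning and plays no role in the theorem.

\begin{assumption}[DGP]\label{A:mix}
For all $t$ and $a\ge1$, the joint law of $(Z_s)_{s\le t}$ and
$(Z_s)_{s\ge t+a}$ is within $\beta_a$, in total variation, of the product of
their laws.
\end{assumption}

Stationarity is not required. We set $\beta_a:=0$ for $a\ge T$ and
$\beta^{-1}(y):=\min\{a\ge1:\beta_a\le y\}$.

\begin{assumption}[Linear Conditional Quantiles]\label{A:lin}
There is a non-empty compact set $\cT\subset(0,1)$ on which
$Q(\tau|x)=x'\theta_0(\tau)$, with the same $\theta_0(\tau)$ in all periods.
\end{assumption}

\subsection{Estimator}

Let $\rho_\tau(z):=\tau z+(-z)_+$ be the check function. For $\lambda>0$, take
any measurable selection
\begin{equation}\label{eq:est}
\widehat\theta(\tau)\in\operatorname*{arg\,min}_{\theta\in\R^n}\Big\{
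\frac1{T_0}\sum_{t=1}^{T_0}\rho_\tau(Y_t-X_t'\theta)+\lambda\|\theta\|_1\Big\},
\qquad\tau\in\cT.
\end{equation}
The quantile function is estimated by the rearrangement of \citet{CFG},
\begin{equation}\label{eq:rearr}
\widehat Q(\tau|x):=\inf\Big\{y:\int_0^1
\ind\{x'\widehat\theta(w)\le y\}\,dw\ge\tau\Big\},\qquad\tau\in\cT.
\end{equation}
\citet{Masini} defines $\widehat\theta$ only on $\cT$, so \eqref{eq:rearr}
needs a convention. We put $\widehat\theta(w):=\widehat\theta(\nu(w))$, where
$\nu(w)$ is the point of $\cT$ nearest to $w$ (the smaller one in a tie).
Section~\ref{SS:outside} shows that one cannot instead solve \eqref{eq:est}
outside $\cT$.

\subsection{Overview of the Main Results}

We show that, with high probability, $\widehat\theta(\tau)$ stays within
$\ell_1$-distance of order $\lambda s_0$ of $\theta_0(\tau)$ for all
$\tau\in\cT$, where $s_0$ is the sparsity. The bounds on $\widehat Q$ and on
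its coverage follow at once. For bounded independent data the rate is
$s_0\sqrt{\log n/T_0}$, with no factor $\log T_0$ even when $n$ is fixed.

\section{Assumptions and Results}\label{S:results}

\subsection{Technical Assumptions}

Let $\|V\|_\psi:=\inf\{c>0:\E\psi(V/c)\le1\}$, where $\psi$ is one of the
following:
\begin{enumerate}
\item[(i)] $|x|^q$ with $q\ge4$;
\item[(ii)] zero on an interval $[-\ell,\ell]$, $\ell>0$, and infinite outside it;
\item[(iii)] the convex hull of $\exp(|x|^{\mathfrak p})-1$ with $\mathfrak p>0$.
\end{enumerate}
Put $\psi^{-1}(y):=\sup\{x\ge0:\psi(x)\le y\}$. There is a constant $c_\psi$
such that
\begin{equation}\label{eq:psi}
x^2\le c_\psi\,[\psi^{-1}(y)]^2\,\psi(x)/y
\qquad\text{for } y\ge1,\ x>\psi^{-1}(y).
\end{equation}
In cases (i) and (ii), $c_\psi=1$ works. In case (iii), $c_\psi$ exists because
$\psi(x)/x^2$ is positive and continuous on $[\psi^{-1}(1),\infty)$ and is
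eventually increasing.

\begin{assumption}[Tails]\label{A:tail}
$\|X_{tj}\|_\psi\le B$ for all $t\le T$ and $j\le n$.
\end{assumption}

As in the original proof, $B$ also covers the intercept. Under Masini's lower
bound A.4(b) on second moments, this enlarges $B$ by at most a constant factor.

\begin{assumption}[Sparsity]\label{A:sparse}
For each $\tau\in\cT$, the support $S_\tau$ of $\theta_0(\tau)$ has at most
$s_0$ elements, where $s_0\ge1$.
\end{assumption}

His condition A.5(b), that $\theta_0$ be Lipschitz, is not needed.

\begin{assumption}[Conditional Density]\label{A:dens}
For $x$ in the support of any $X_t$, $F(\cdot|x)$ has a continuously
differentiable density $f(\cdot|x)$. The density and its derivative are bounded
in absolute value by $\fu$, and $f(Q(\tau|x)|x)\ge\fl>0$ for $\tau\in\cT$.
\end{assumption}

Note that $\fl^2\le\fu$, since the density dominates a triangle of height $\fl$
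and base $2\fl/\fu$.

\begin{assumption}[Compatibility]\label{A:comp}
Let $\Sigma:=T_0^{-1}\sum_{t\le T_0}\E X_tX_t'$. There is $\varphi>0$ such that
$\varphi^2\|\delta_{S_\tau}\|_1^2\le|S_\tau|\,\delta'\Sigma\delta$ whenever
$\tau\in\cT$ and $\|\delta_{S_\tau^c}\|_1\le3\|\delta_{S_\tau}\|_1$.
\end{assumption}

\subsection{Main Results}

Define
\[
K:=\sqrt{1+c_\psi}\,B\psi^{-1}(n),\qquad L:=B\psi^{-1}(nT_0),\qquad
M:=\frac{24\lambda s_0}{\fl\varphi^2}.
\]

\begin{theorem}\label{T:main}
Let Assumptions \ref{A:mix}--\ref{A:comp} hold, and let $\lambda>0$ satisfy
\begin{equation}\label{eq:rate}
24\lambda s_0L\le\fl^2\varphi^2/\fu.
\end{equation}
For any integer $a\ge1$, set
\[
\pi:=\frac{36K}{\lambda}\sqrt{\frac{a\log n}{T_0}}
+\frac{c_\psi L}{\lambda T_0}+T_0\beta_a.
\]
Then, for all $t\le T$ and $b>0$,
\begin{align}
\P\Big(\sup_{\tau\in\cT}\|\widehat\theta(\tau)-\theta_0(\tau)\|_1>M\Big)
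&\le\pi,\label{eq:r1}\\
\P\Big(\sup_{\tau\in\cT}|\widehat Q(\tau|X_t)-Q(\tau|X_t)|>bKM\Big)
&\le\pi+1/b,\label{eq:r2}\\
\sup_{\tau\in\cT}\big|\P\big(Y_t\le\widehat Q(\tau|X_t)\big)-\tau\big|
&\le\pi+\fu KM.\label{eq:r3}
\end{align}
\end{theorem}

Masini's choice of penalty gives his three bounds.

\begin{corollary}[Masini's Theorem 1]\label{C:main}
Let Assumptions \ref{A:mix}--\ref{A:comp} hold. For $C>0$ and $\vartheta\ge1$,
put
\[
\lambda=C\vartheta^2B\fl\varphi^2r,\qquad
r:=\psi^{-1}(nT_0)\sqrt{\frac{\beta^{-1}(1/(\vartheta T_0))\log n}{T_0}},
\]
and suppose \eqref{eq:rate}. Then, for all $t\le T$ and $b>0$,
\begin{align}
\P\Big(\sup_{\tau\in\cT}\|\widehat\theta(\tau)-\theta_0(\tau)\|_1
\gtrsim\lambda s_0\Big)&\lesssim\frac1\vartheta,\label{eq:c1}\\
\P\Big(\sup_{\tau\in\cT}|\widehat Q(\tau|X_t)-Q(\tau|X_t)|
\gtrsim bB\lambda s_0\psi^{-1}(n)\Big)
&\lesssim\frac1\vartheta+\frac1b,\label{eq:c2}\\
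\sup_{\tau\in\cT}\big|\P\big(Y_t\le\widehat Q(\tau|X_t)\big)-\tau\big|
&\lesssim\frac1\vartheta+\frac1b+bB\lambda s_0\psi^{-1}(n).\label{eq:c3}
\end{align}
The implied constants depend only on $C$, $\psi$, a lower bound for
$\fl\varphi^2$ and, in \eqref{eq:c3}, on $\fu$.
\end{corollary}

The original bounds carry an extra term $n^{1-\vartheta^2}$. The third is
written there with an infimum over $b$ and $\vartheta$. Since $\widehat Q$
depends on $\vartheta$ through $\lambda$, we read this as \eqref{eq:c3} with
the best tuning.

The hypotheses need a comment. The printed theorem does not say how its
constants depend on $\fl\varphi^2$, and in place of \eqref{eq:rate} it has
\begin{equation}\label{eq:printed}
L^2s_0r\le\fl^2\varphi^2/\fu.
\end{equation}
Read literally, for all $\vartheta\ge1$, it is false (Section~\ref{S:examples}).
Its proof, however, explicitly assumes
\[
\lambda\ge8\lambda_0\qquad\text{and}\qquad
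\frac{\lambda^2s_0\vartheta L}{\lambda_0}\le\frac{3\fl^2\varphi^2}{64\fu},
\]
for a certain $\lambda_0\ge8\sqrt2\,\vartheta^2Br$. The first proviso forces
$\fl\varphi^2\ge64\sqrt2/C$, and the two together imply \eqref{eq:rate}. Thus
Corollary~\ref{C:main} covers every case that the original proof addresses.
Moreover, \eqref{eq:printed} itself implies \eqref{eq:rate} whenever
\[
\vartheta\le\vartheta_*:=\big[\psi^{-1}(nT_0)/(24C\fl\varphi^2)\big]^{1/2},
\]
and the optimized form of \eqref{eq:c3} holds under \eqref{eq:printed} alone
(Appendix~\ref{SS:cor}).

Theorem~\ref{T:main} is sharper than the corollary in two ways. The leading
term of $\pi$ involves $\psi^{-1}(n)$ rather than $\psi^{-1}(nT_0)$. Also,
\eqref{eq:r3} is linear in $\lambda s_0$, whereas optimizing $b$ in
\eqref{eq:c3} gives a square root.

Our argument also replaces an invalid step in Lemma~2 of \citet{Masini}. There
$\sup_{|\alpha_k|\le1}|\sum_k\varepsilon_k\alpha_kc_k|$ is identified with
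$|\sum_k\varepsilon_kc_k|$ for random signs $\varepsilon_k$, although it equals
$\sum_k|c_k|$.

\section{Illustrations}\label{S:examples}

These examples justify the qualifications above and are not used in the proofs.
In each, the periods are independent, $T=T_0+1$ and $\cT=\{1/2\}$. The $e_t$
are standard normal and independent of the regressors.

\subsection{Condition \eqref{eq:printed} cannot replace \eqref{eq:rate}}

Let $s$ be even, $n=s+1$, $\iota=(1,\dots,1)'\in\R^s$, $X_t=(1,\xi_t')'$ and
$Y_t=\iota'\xi_t/s+e_t$. For $t\le T_0$, with probability $s^{-4/3}$ let
$\xi_t=\pm s^{1/6}\iota$ with a fair sign. Otherwise let $\xi_t$ be uniform on
the sign vectors with sum zero. Let $\xi_T=\iota$. For $t\le T_0$ we have
$\E\xi_t=0$ and
\[
\E\xi_t\xi_t'=\frac{\iota\iota'}s+(1-s^{-4/3})\frac{s}{s-1}
\Big(I-\frac{\iota\iota'}s\Big)\succeq I.
\]
All of Masini's assumptions hold with $\psi(x)=|x|^8$, $B=3$, $\varphi=1$,
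$s_0=s$ and $\fl=\fu=(2\pi)^{-1/2}$.

Fix $s$, let $T_0\to\infty$, and choose $\vartheta\to\infty$ so that
$\lambda=s^{-7/6}$. The left side of \eqref{eq:printed} is $O(T_0^{-1/8})$, so
that condition eventually holds. The gradient of the sample loss at zero tends
to $-\frac12\E X_1\operatorname{sign}(Y_1)$, whose entries are at most
$\frac12s^{-4/3}s^{1/6}=\lambda/2$ in absolute value. Hence
$\widehat\theta(1/2)=0$ with probability tending to one.

The errors in \eqref{eq:c1} and \eqref{eq:c2}, at $t=T$, then equal $1$, and
the coverage tends to $\P(e_T\le-1)\ne1/2$. But
$\lambda s_0\psi^{-1}(n)=s^{-1/6}(s+1)^{1/8}$. With $b=s^{1/48}$ and $s$ large,
all three bounds fail, whatever the implied constants.

\subsection{The constants must depend on $\fl\varphi^2$}

Assumption~\ref{A:comp} remains true when $\varphi$ is decreased. In a fixed
Gaussian linear model, take $\varphi^2=T_0^{-1/4}$ and fix a large $\vartheta$.
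Both \eqref{eq:rate} and \eqref{eq:printed} eventually hold, and
$\lambda s_0=o(T_0^{-1/2})$. With constants free of $\varphi$, \eqref{eq:c1}
would beat the parametric rate uniformly over a neighborhood of $\theta_0$,
which is impossible.

\subsection{The rearrangement cannot use fits outside $\cT$}\label{SS:outside}

Let $X_t=(1,\xi_t)'$, where $\xi_t=2$ with probability $p$ and is otherwise
uniform on $\{0,1\}$. Let $Y_t=3-2\exp(-e_t)$ if $\xi_t=0$, and $Y_t=1+e_t$
otherwise. The conditional median is $1$, and the assumptions hold with
$\psi(x)=|x|^8$.

Let $z_w$ be the standard normal $w$-quantile. As $p\to0$, the population
linear fit at level $w$, evaluated at $\xi=2$, tends to
\[
2(1+z_w)-(3-2e^{-z_w})=1+2(z_w-1+e^{-z_w}),
\]
which exceeds $1$ for $w\ne1/2$. So for some $p,c>0$ this fit exceeds $1+2c$ on
a set of levels of measure $3/4$. Suppose \eqref{eq:est} were used at every
level, with $\vartheta$ fixed and $T_0\to\infty$. Consistency at each level and
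Fubini's theorem would give $\widehat Q(1/2|(1,2)')\ge1+c$ with probability
tending to one. This contradicts \eqref{eq:c2} when $\vartheta$ and $b$ are
large compared with $1/p$.

\section{Conclusion}\label{S:conclusion}

In this problem, uniformity over quantile levels costs only a constant factor,
because conditional quantiles are ordered. The empirical process bound,
Lemma~\ref{L:process}, uses nothing about $Q$ beyond this ordering and
measurability. It is therefore also available when the true quantiles are
neither linear nor sparse.

\newpage
\begin{center}\textbf{\large Supplemental Material}\end{center}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

\subsection{Proof of Theorem \ref{T:main}}

We first deduce the theorem from two lemmas and then prove them. Let
$\cD:=\cT\times\{\delta\in\R^n:\|\delta\|_1\le M\}$. For
$(\tau,\delta)\in\cD$, put
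\[
u_t:=Q(\tau|X_t)-Y_t,\qquad v_t:=X_t'\delta,\qquad W_t:=\|X_t\|_\infty\ge1.
\]
Then $u_t$ is non-decreasing in $\tau$, and $|v_t|\le MW_t$. The increment of
the loss from $\theta_0(\tau)$ to $\theta_0(\tau)+\delta$ is
\begin{equation}\label{eq:g}
g_t:=(u_t+v_t)_+-(u_t)_+-\tau v_t
=\int_0^{v_t}\big(\ind\{u_t+z\ge0\}-\tau\big)\,dz.
\end{equation}
Set $G:=T_0^{-1}\sum_{t\le T_0}g_t$ and $\cE:=\sup_{\cD}(\E G-G)$. This
supremum is measurable, since $g_t$ is continuous on $\cD$ by \ref{A:dens}.

Assumption~\ref{A:tail} gives $\E\psi(W_t/B)\le\sum_j\E\psi(X_{tj}/B)\le n$.
Applying \eqref{eq:psi} to $x=W_t/B$, with $y=n$ and with $y=nT_0$, yields
\begin{equation}\label{eq:tails}
\E W_t^2\le K^2,\qquad \E\big[W_t^2\ind\{W_t>L\}\big]\le c_\psi L^2/T_0.
\end{equation}

We may assume $\pi<1$, so that $c_\psi L/T_0\le\lambda$. By
Lemma~\ref{L:process}, the event $\mathcal A:=\{\cE<\lambda M/2\}$ has
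probability at least $1-\pi$. Lemma~\ref{L:oracle} then gives \eqref{eq:r1}.

The rearrangement in \eqref{eq:rearr} preserves order and commutes with adding
a constant. Applied to $w\mapsto Q(\nu(w)|x)$, which is non-decreasing and is
left-continuous at each $\tau\in\cT$, it returns $Q(\tau|x)$. On $\mathcal A$
we have $|X_t'\widehat\theta(w)-Q(\nu(w)|X_t)|\le MW_t$ for all $w$, and hence
\[
\sup_{\tau\in\cT}|\widehat Q(\tau|X_t)-Q(\tau|X_t)|\le MW_t.
\]
Since $\E W_t\le K$, Markov's inequality gives \eqref{eq:r2}. Finally,
conditioning on $X_t$ in the second step,
\[
\P\big(Y_t\le\widehat Q(\tau|X_t)\big)
\le\pi+\P\big(Y_t\le Q(\tau|X_t)+MW_t\big)\le\pi+\tau+\fu KM.
\]
The lower bound is symmetric, which proves \eqref{eq:r3}. \qed

\begin{lemma}[\textbf{Deterministic Bound}]\label{L:oracle}
Suppose \eqref{eq:rate} holds and $c_\psi L/T_0\le\lambda$. If
$\cE<\lambda M/2$, then $\|\widehat\theta(\tau)-\theta_0(\tau)\|_1<M$ for all
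$\tau\in\cT$.
\end{lemma}

\begin{proof}
By \eqref{eq:g} and Taylor's formula,
\[
\E[g_t|X_t]=\int_0^{v_t}\big(F(Q(\tau|X_t)+z|X_t)-\tau\big)\,dz
\ge\max\Big\{0,\ \frac{\fl v_t^2}2-\frac{\fu|v_t|^3}6\Big\}.
\]
Condition \eqref{eq:rate} says that $ML\le\fl/\fu$. So the right side is at
least $\fl v_t^2/3$ when $W_t\le L$. Using \eqref{eq:tails}, and then
$\fl ML\le\fl^2/\fu\le1$, we obtain on $\cD$
\begin{equation}\label{eq:margin}
\E G\ge0,\qquad
\E G\ge\frac{\fl}3\Big(\delta'\Sigma\delta-\frac{c_\psi M^2L^2}{T_0}\Big)
\ge\frac{\fl}3\,\delta'\Sigma\delta-\frac{\lambda M}3.
\end{equation}

Suppose the conclusion fails at $\tau$. By convexity, the segment from
$\theta_0(\tau)$ to $\widehat\theta(\tau)$ contains a point
$\theta_0(\tau)+\delta$ with $\|\delta\|_1=M$ at which the objective in
\eqref{eq:est} is no larger than at $\theta_0(\tau)$. With
$d:=\|\delta_{S_\tau}\|_1$, this gives
\[
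G\le\lambda\big(\|\theta_0(\tau)\|_1-\|\theta_0(\tau)+\delta\|_1\big)
\le\lambda(2d-M),\qquad\text{so}\qquad \E G<\lambda(2d-M/2).
\]
As $\E G\ge0$, we get $d>M/4$. Thus $\|\delta_{S_\tau^c}\|_1=M-d<3d$, and
\ref{A:comp} applies. By \eqref{eq:margin},
\[
\frac{\fl\varphi^2d^2}{3s_0}\le\E G+\frac{\lambda M}3<2\lambda d.
\]
Hence $d<6\lambda s_0/(\fl\varphi^2)=M/4$, a contradiction.
\end{proof}

The second lemma uses two classical facts about independent fair signs
$\varepsilon_1,\dots,\varepsilon_m$. First, for $x_t\in\R^n$
\citep[Section~2.5]{BLM},
\begin{equation}\label{eq:max}
\E\Big\|\sum_t\varepsilon_tx_t\Big\|_\infty
\le\Big(2\log(2n)\sum_t\|x_t\|_\infty^2\Big)^{1/2}.
\end{equation}
Second, the partial sums $V_k:=\sum_{t\le k}\varepsilon_tw_t$ satisfy L\'evy's
inequality $\P(\max_kV_k>x)\le2\P(V_m>x)$ for $x\ge0$. Integrating it gives
\begin{equation}\label{eq:levy}
\E\max_{0\le k\le m}V_k\le\E|V_m|\le\Big(\sum_tw_t^2\Big)^{1/2}.
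\end{equation}

\begin{lemma}[\textbf{Empirical Process Bound}]\label{L:process}
For every $x>0$ and every integer $a\ge1$,
\[
\P(\cE\ge x)\le\frac{18KM}{x}\sqrt{\frac{a\log n}{T_0}}+T_0\beta_a.
\]
\end{lemma}

\begin{proof}
Fix $I\subseteq\{1,\dots,T_0\}$ and, for now, fix the data. For a family
$h=(h_t)_{t\in I}$ of bounded functions on $\cD$, let
$R(h):=\E_\varepsilon\sup_{\cD}\sum_{t\in I}\varepsilon_th_t$. The functional
$R$ is subadditive and even. It also satisfies $R(h_+)\le R(h)$, which is the
contraction principle \citep{LT,MZ}. Indeed, for bounded $A$ and with $i,j$
ranging over $\cD$,
\begin{align*}
\sup\big(A+(h_t)_+\big)+\sup\big(A-(h_t)_+\big)
&\le\sup_{i,j}\big[A(i)+A(j)+|h_t(i)-h_t(j)|\big]\\
&=\sup(A+h_t)+\sup(A-h_t).
\end{align*}
So the positive parts can be removed one at a time, given the other signs.

\emph{Step 1: clipping.} Let $\bar u_t$ be $u_t$ clipped to $[-MW_t,MW_t]$.
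The map $u\mapsto(u+v_t)_+-u_+$ equals $0$ for $u\le-MW_t$ and equals $v_t$ for
$u\ge MW_t$. Therefore
\[
g_t=(\bar u_t+v_t)_+-(\bar u_t)_+-\tau v_t,\qquad\text{and so}\qquad
R(g)\le2R(\bar u)+R(v)+R(\tau v).
\]
Put $\sigma^2:=\sum_{t\in I}W_t^2$. By H\"older's inequality and
\eqref{eq:max}, $R(v)$ and $R(\tau v)$ are each at most
$M\sigma\sqrt{2\log(2n)}$. Next,
\[
\bar u_t=-MW_t+M\int_{-1}^1W_t\,\ind\{u_t>zMW_t\}\,dz.
\]
The first term is constant on $\cD$ and contributes nothing to $R$. For fixed
$z$, the sets $\{t\in I:u_t>zMW_t\}$ increase with $\tau$. They are thus
initial segments of one ordering of $I$, which does not depend on the signs.
Applying \eqref{eq:levy} under the integral gives $R(\bar u)\le2M\sigma$. Since
$n\ge2$,
\[
R(g)\le M\sigma\big(4+2\sqrt{2\log(2n)}\big)\le9M\sigma\sqrt{\log n}.
\]

\emph{Step 2: independent periods.} Let
$\cE_I:=\sup_{\cD}\sum_{t\in I}(\E g_t-g_t)$. Taking $\delta=0$ shows that
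$\cE_I\ge0$. Let $\E^*$ denote expectation when the $Z_t$ keep their marginal
laws but are independent, and let $(\tilde g_t)$ be an independent copy of
$(g_t)$. By Jensen's inequality, symmetry, Step~1 and \eqref{eq:tails},
\begin{equation}\label{eq:indep}
\E^*\cE_I\le\E^*\E_\varepsilon\sup_{\cD}
\sum_{t\in I}\varepsilon_t(\tilde g_t-g_t)
\le2\E^*R(g)\le18KM\sqrt{|I|\log n}.
\end{equation}

\emph{Step 3: mixing.} Split $\{1,\dots,T_0\}$ into its residue classes
$I_1,\dots,I_a$ modulo $a$. Detach the indices of $I_j$ one at a time, starting
from the last. By \ref{A:mix}, the law of $(Z_t)_{t\in I_j}$ is within
$|I_j|\beta_a$ of the product of its marginals. The two expectations of any
$[0,1]$-valued function therefore differ by at most $|I_j|\beta_a$. Since
$T_0\cE\le\sum_j\cE_{I_j}$,
\[
\P(\cE\ge x)\le\sum_{j=1}^a\E\min\Big\{1,\frac{\cE_{I_j}}{T_0x}\Big\}
\le\sum_{j=1}^a\Big(\frac{\E^*\cE_{I_j}}{T_0x}+|I_j|\beta_a\Big).
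\]
Now use \eqref{eq:indep} and $\sum_j\sqrt{|I_j|}\le\sqrt{aT_0}$.
\end{proof}

\subsection{Proof of Corollary \ref{C:main}}\label{SS:cor}

Take $a=\beta^{-1}(1/(\vartheta T_0))$. Then $T_0\beta_a\le1/\vartheta$ and
$\lambda=C\vartheta^2\fl\varphi^2L\sqrt{a\log n/T_0}$. Since
$K\le\sqrt{1+c_\psi}\,L$ and $aT_0\log n\ge1$,
\[
\pi\le\frac{36\sqrt{1+c_\psi}+c_\psi}{C\fl\varphi^2\vartheta^2}
+\frac1\vartheta\lesssim\frac1\vartheta.
\]
Also $M\lesssim\lambda s_0$. So \eqref{eq:r1} and \eqref{eq:r2} give
\eqref{eq:c1} and \eqref{eq:c2}. Bound \eqref{eq:r3} gives \eqref{eq:c3},
because $\min\{1,y\}\le1/b+by$ for all $b,y>0$. \qed

\medskip
It remains to check the remark that the optimized form of \eqref{eq:c3} needs
only \eqref{eq:printed}. Here the constant also depends on $\fu/\fl$. Suppose
$\vartheta$ satisfies \eqref{eq:printed} but not \eqref{eq:rate}. Then
$\vartheta>\vartheta_*$, and the failure of \eqref{eq:rate} reads
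$\vartheta_*^{-2}<576\,C(\fu/\fl)B\lambda s_0$. Hence, for every $b>0$,
\[
1/\vartheta_*\lesssim\sqrt{B\lambda s_0\psi^{-1}(n)}
\le1/b+bB\lambda s_0\psi^{-1}(n).
\]
If $\vartheta_*<1$, then \eqref{eq:c3} is trivial at $\vartheta$. Otherwise
$\vartheta_*$ satisfies \eqref{eq:printed}, because $r$ is non-decreasing in
$\vartheta$, and so it satisfies \eqref{eq:rate}. It also has a smaller
penalty. Thus \eqref{eq:c3} at $\vartheta_*$ is, up to a constant, at least as
good as the bound claimed at $\vartheta$.

\end{document}
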